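\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cB}{\mathfrak{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dup}[1]{\langle #1\rangle}
\newcommand{\trip}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}

\title[The Sharp Loss of Tensor-Sparsity]{The Sharp Loss of Tensor-Sparsity in the Energy Norm\\ for High-Dimensional Laplace-Like Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\cB$ be a Kronecker sum of $d$ symmetric elliptic operators, and let $u\in\HH^{t+2}$ solve $\cB u=f\in\HH^t$. The regularity theorems of Dahmen, DeVore, Grasedyck and S\"uli assert that, for algebraic approximation rates, an accuracy reached for $f$ with $n$ tensor parameters is reached for $u$ with a factor $(\log n)^2$ more. We revisit this factor. Under a Weyl law we reduce it to $\log d$ when a tensor factor with $m$ parameters uses the first $m$ eigenfunctions, so that no rate is lost, and to $\log n$ when it selects among the first $m^A$, $A>1$. For unrestricted selection we obtain the factor $n$. All three factors are optimal, uniformly in $d\ge3$, for the Dirichlet Laplacian on a cube and $-2\le t<0$, a range that contains the energy norm. In particular, the unrestricted theorem is false as stated for $d\geq 3$: the rate $\alpha$ for $f$ guarantees only the rate $\alpha/2$ for $u$. The full rate $\alpha$ is recovered if approximants may reuse partial sums and products. In the basis-free model, where data with excess regularity $\zeta\in(0,2]$ are stably approximated to accuracy $2^{-k}$ with rank $r_k$, we improve the rank bound for accuracy $2^{-K}$ from order $K^2r_K$ to order $K(r_1+\dots+r_K)$. This is optimal for the Laplacian and $-2\le t<0$ whenever the rate for the data is at least algebraic of order greater than $\zeta/\lfloor d/2\rfloor$.
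\end{abstract}

\maketitle

\section{Introduction}

Sobolev regularity alone does not make a function of many variables cheap to approximate. Tensor methods rely on a different property, namely closeness to a short sum of products of low-dimensional functions. To justify such methods for a differential equation, one needs a regularity theorem that transfers this property from the data to the solution.

The basic model is the equation $\cB u=f$, where $\cB$ is a sum of $d$ elliptic operators, each acting on one variable. Since $\e^{-\tau\cB}$ preserves rank, approximations of $1/x$ by exponential sums \cite{BH} give low-rank approximations of $\cB^{-1}$. For matrices this mechanism was developed by Grasedyck \cite{Gr}. Further rank bounds for linear systems can be found in \cite{KU,ST,TW}. They involve the condition number or the separation of spectra, and so do not apply directly to the continuous problem. There $\cB$ is an isomorphism from $\HH^{t+2}$ onto $\HH^t$, and these spaces do not in general carry cross norms. The resulting difficulties are discussed by Bachmayr and Dahmen \cite{BD1}.

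Regularity theorems for the continuous problem were put forward by Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS}; see also the survey \cite{BD3}. Throughout, statements and numbering are those of the July 2014 preprint of \cite{DDGS}. Their first model uses the set $\Sigma_n$ of sums of rank-one tensors whose factors have altogether at most $n$ coefficients in the eigenbases. Theorem 1 of \cite{DDGS} states that if $f$ is approximated from $\Sigma_n$ with error $O(n^{-\alpha})$ in $\HH^t$, then $u$ is approximated from $\Sigma_{n(\log n)^2}$ with error $O(n^{-\alpha})$ in $\HH^{t+2}$. Theorem 2 states the same when the admissible eigenfunctions are restricted. Theorem 4 gives a corresponding bound for ranks in a second, basis-free model.

\emph{The aim of this paper is to find the factor that should stand in place of $(\log n)^2$.} It is smaller in the restricted model, under a Weyl law, and in the basis-free model. In the unrestricted model it is much larger.

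An example shows what is involved. Consider the Dirichlet Laplacian on $(0,\pi)^3$ and
\[
f(x)=a(x_1)\,a(x_2)\sum_{k=m}^{2m-1}\sin kx_3,\qquad a(x)=\sum_{i=1}^m p_i^{1/2}\sin p_ix,\quad p_i=2^im .
\]
This function has $3m$ parameters. For each $k$, the energy of the corresponding part of $u$ is spread evenly over the $m$ frequency scales, and is concentrated where the frequencies in $x_1$ and $x_2$ are comparable. Hence each mode $\sin kx_3$ has to appear in a number of rank-one terms proportional to $m$. Lemma \ref{lem:block} below confirms that $m^2/2$ parameters leave a fixed relative error in $\HH^1$. Thus the number of frequency scales in the data has to be paid for. We shall see that, for algebraic rates, the accuracy of the exponential sums costs only a constant factor.

In \S\ref{sec:setting} and \S\ref{sec:classes} we fix the setting and the classes $\Sigma_n^A$, in which a factor with $m$ parameters selects among the first $m^A$ eigenfunctions. The value $A=\infty$ means that there is no restriction. In \S\ref{sec:upper} we prove that the error $n^{-\alpha}$ for $f$ leads to the following bounds for $u$. They hold for all $t\in\R$, with constants independent of $d$. The first two rows require a Weyl law for the low-dimensional operators.
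\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 & parameters for error $n^{-\alpha}$ & error with $N$ parameters\\ \hline
$A=1$ & $n\log d$ & $(N/\log d)^{-\alpha}$\\
$1<A<\infty$ & $n\log n$ & $(N/\log N)^{-\alpha}$\\
$A=\infty$, $d=2$ & $n\log n$ & $(N/\log N)^{-\alpha}$\\
$A=\infty$, $d\ge3$ & $n^2$ & $N^{-\alpha/2}$
\end{tabular}
\end{center}
We also show that $O(n(\log d)^2)$ parameters always suffice if partial sums and products may be used more than once.

In \S\ref{sec:lower} we prove that for $d\ge3$ and $-2\le t<0$ the first, second and fourth rows are attained by the Laplacian, again with constants independent of $d$. This disproves Theorem 1 of \cite{DDGS} for $d\ge3$; the gap in its proof is located in Remark \ref{rem:gap}.

In \S\ref{sec:free} we strengthen Theorem 4 of \cite{DDGS} under its original hypotheses. We also prove that the new rank bound is optimal for $-2\le t<0$ and all rates above an explicit algebraic threshold. The cases left open are listed in \S\ref{sec:end}.

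Two ideas in the upper bounds come from earlier work. Exponential sums with small \emph{relative} error, obtained from the trapezoidal rule, appear in \cite{BM,BD1,BD2}. Townsend and Wilber \cite{TW} split the right-hand side of a Sylvester matrix equation and solve less accurately for the smaller pieces. They observe that algebraic decay of singular values is then preserved when the spectra lie in fixed separated disks. We use such a splitting as well. What has to be added here is a count of the frequency scales of an unbounded operator, in a form that is unaffected by cancellation between rank-one terms.

\section{The Setting}\label{sec:setting}

We work in the framework of \cite{DDGS}, of which only the spectral description is needed. Let $d\ge2$. For $j=1,\dots,d$ let $\cB_j$ be a self-adjoint operator in $L_2(D_j)$ with an orthonormal eigenbasis $(e_{j,k})_{k\in\N}$ and eigenvalues $0<\lambda_{j,1}\le\lambda_{j,2}\le\cdots\to\infty$. The operator
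\[
\cB=\sum_{j=1}^d I\otimes\dots\otimes I\otimes\cB_j\otimes I\otimes\dots\otimes I
\]
has the eigenfunctions $e_\nu=\bigotimes_je_{j,\nu_j}$ and eigenvalues $\lambda_\nu=\sum_j\lambda_{j,\nu_j}$, $\nu\in\N^d$. We denote the least eigenvalue by $\underline\lambda$. For $s\in\R$, the space $\HH^s$ consists of the series $v=\sum_\nu\dup{v,e_\nu}e_\nu$ with
\[
\|v\|_s^2:=\sum_{\nu}\lambda_\nu^s\,|\dup{v,e_\nu}|^2<\infty .
\]
Then $\cB:\HH^{t+2}\to\HH^t$ is an isometric isomorphism, and we always write $u:=\cB^{-1}f$. The energy norm corresponds to $t=-1$. The \emph{support} of $v$ is the set of $\nu$ with $\dup{v,e_\nu}\ne0$. Its \emph{rank} is the least number of tensors $v_1\otimes\dots\otimes v_d$ with sum $v$.

Where stated, we assume a Weyl law: there are $\beta,c_*,C_*>0$ such that
\begin{equation}\tag{W}\label{W}
c_*k^\beta\le\lambda_{j,k}\le C_*k^\beta,\qquad k\in\N,\quad j=1,\dots,d .
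\end{equation}
By \emph{the Laplacian} we mean $-\Delta$ on $(0,\pi)^d$ with Dirichlet conditions. Here $e_{j,k}=e_k:=\sqrt{2/\pi}\sin(k\,\cdot)$ and $\lambda_{j,k}=k^2$, so \eqref{W} holds, and $\HH^1=H_0^1$, $\HH^{-1}=H^{-1}$.

\section{Classes of Sparse Tensors}\label{sec:classes}

\subsection{Sums of sparse rank-one tensors}
Fix $1\le A\le\infty$. Let $g_j\neq0$ be a finite linear combination of the $e_{j,k}$. Its \emph{cost} is the least integer $m$ such that $g_j$ has at most $m$ nonzero coefficients, all with index $k\le m^A$. For $A=\infty$ the condition on the indices is dropped. For $A=1$ the cost is the largest index that occurs. The cost of $g_1\otimes\dots\otimes g_d\ne0$ is the sum of the costs of its factors, and the zero tensor has cost $0$. Applying a function of $\cB_j$ to $g_j$ never increases the cost.

For real $n\ge0$, let $\Sigma_n^A$ be the set of finite sums of rank-one tensors of total cost at most $n$. Then $\Sigma_n^A+\Sigma_{n'}^A\subset\Sigma^A_{n+n'}$ and $\Sigma_n^A\subset\Sigma_n^\infty$, and $\Sigma_n^A=\{0\}$ for $n<d$. In the notation of \cite[\S3.1]{DDGS}, $\Sigma_n^\infty$ is $\Sigma_n$, and $\Sigma^A_n$ is $\Sigma_n(\mathcal R)$ for the restriction sets $\{1,\dots,m^A\}$. We put
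\[
\sigma_n^A(v)_t:=\inf_{g\in\Sigma_n^A}\|v-g\|_t,\qquad \|v\|_{\cA^\alpha}:=\sup_{n\in\N_0}(n+1)^\alpha\sigma_n^A(v)_t,
\]
and let $\cA^\alpha(\Sigma^A,\HH^t)$ be the class on which the last quantity is finite. Note that $\sigma_n^A(v)_t\le n^{-\alpha}\|v\|_{\cA^\alpha}$ for all real $n>0$.

\subsection{Representations with shared parts}
In $\Sigma_n^A$, a function that occurs in several terms is paid for each time. To describe sharing we use arithmetic circuits. A \emph{program} of length $n$ is a list of $n$ functions, each attached to a subset of $\{1,\dots,d\}$, in which every entry is one of the following:
\begin{itemize}
\item a multiple of some $e_{j,k}$, attached to $\{j\}$;
\item a linear combination of two earlier entries attached to the same set, again attached to that set;
\item the tensor product of two earlier entries attached to disjoint sets, attached to their union.
\end{itemize}
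Let $\Sigma_n^\circ$ consist of $0$ and of all entries attached to $\{1,\dots,d\}$ in programs of length at most $n$. Its elements are described by $O(n)$ parameters. We have $\Sigma_n^\infty\subset\Sigma_{2n}^\circ$ and $\Sigma^\circ_n+\Sigma^\circ_{n'}\subset\Sigma^\circ_{n+n'+1}$.

\section{Regularity Theorems in the Eigenbasis Model}\label{sec:upper}

\subsection{Exponential sums with small relative error}
Given $b\ge1$, we set
\begin{equation}\label{nodes}
\eta:=\e^{-b},\qquad \tau_l:=\e^{l/b},\qquad \omega_l:=\tau_l/b,\qquad l\in\Z .
\end{equation}
An interval $[y,y']\subset(0,\infty)$ contains at most $1+b\log(y'/y)$ of the nodes $\tau_l$. The first lemma is a variant of estimates in \cite{BM,BD2}.

\begin{lemma}\label{lem:exp}
For every $x>0$,
\[
x\sum_{l\in\Z}\omega_l\e^{-\tau_lx}\le1+\eta,\qquad x\sum_{l:\ \eta\le\tau_lx\le2b}\omega_l\e^{-\tau_lx}\ge1-6\eta .
\]
\end{lemma}

\begin{proof}
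The Schwartz function $s\mapsto\exp(s-\e^s)$ has Fourier transform $\Gamma(1-iy)$. Poisson's summation formula therefore gives
\[
x\sum_{l\in\Z}\omega_l\e^{-\tau_lx}=\sum_{k\in\Z}\Gamma(1-2\pi ikb)\,x^{2\pi ikb}.
\]
The term $k=0$ equals $1$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y\le2\e^{-\pi|y|/2}$, the other terms contribute at most $2\sqrt2\sum_{k\ge1}\e^{-\pi^2kb/2}\le\eta$ in modulus.

The $l$th term on the left is $b^{-1}z\e^{-z}$ with $z=\tau_lx$, and $b^{-1}\sum_{k\ge0}\e^{-k/b}\le2$. Hence the terms with $z<\eta$ sum to at most $2\eta$. For $z>2b$ we have $z\e^{-z}\le3\eta/z$, because $z^2\e^{-z/2}\le3$. These terms therefore sum to at most $3\eta/b\le 3\eta$.
\end{proof}

The rank-one terms of an element of $\Sigma^A_n$ may be far larger than their sum. We therefore apply one linear operator to all of them. It is chosen so that, on each term, only the nodes matched to the frequencies of that term are active. Let
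\[
\chi:=\mathbf 1_{[0,\eta/d)},\qquad \psi(z):=\e^{-z}\,\mathbf 1_{[\eta/d,\,2b]}(z),\qquad \phi:=\chi+\psi,
\]
and define
\begin{equation}\label{Sb}
S_b:=\sum_{l\in\Z}\omega_lT_l,\qquad T_l:=\bigotimes_{j=1}^d\phi(\tau_l\cB_j)-\bigotimes_{j=1}^d\chi(\tau_l\cB_j).
\end{equation}

\begin{lemma}\label{lem:Sb}
We have $T_le_\nu=0$ unless
\begin{equation}\label{active}
\eta/d\le\tau_l\max_j\lambda_{j,\nu_j}\le2b .
\end{equation}
Moreover, $\|\cB^{-1}g-S_bg\|_{t+2}\le6\eta\|g\|_t$ for all $t\in\R$ and $g\in\HH^t$.
\end{lemma}

\begin{proof}
If the first inequality in \eqref{active} fails, both products in $T_l$ fix $e_\nu$. If the second fails, both annihilate it. If \eqref{active} holds, then $T_le_\nu=\e^{\vartheta}\e^{-\tau_l\lambda_\nu}e_\nu$, where $\vartheta\in[0,\eta]$ is the sum of those $\tau_l\lambda_{j,\nu_j}$ that are less than $\eta/d$. Since $\eta\le\tau_l\lambda_\nu\le2b$ implies \eqref{active}, Lemma \ref{lem:exp} shows that $S_be_\nu=s_\nu e_\nu$ with
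\[
1-6\eta\le\lambda_\nu s_\nu\le\e^\eta(1+\eta)\le1+6\eta .
\]
It remains to use the identity
\begin{equation}\label{mult}
\Big\|\cB^{-1}g-\sum_\nu s_\nu\dup{g,e_\nu}e_\nu\Big\|_{t+2}^2=\sum_\nu|1-\lambda_\nu s_\nu|^2\lambda_\nu^t|\dup{g,e_\nu}|^2,
\end{equation}
which holds for arbitrary numbers $s_\nu$.
\end{proof}

\subsection{Approximate inversion on sparse data}
For $n\ge d$ we define the \emph{loss factor}
\begin{equation}\label{kappa}
\kappa(n):=\begin{cases}\log d,&A=1,\\ \log n,&1<A<\infty,\ \text{ or }A=\infty\text{ and }d=2,\\ n,&A=\infty\text{ and }d\ge3.\end{cases}
\end{equation}

\begin{proposition}\label{prop:step}
Let $t\in\R$, $b\ge1$, $n\ge d$ and $g\in\Sigma_n^A$. The estimate
\begin{equation}\label{step}
\|\cB^{-1}g-v\|_{t+2}\le6\e^{-b}\|g\|_t
\end{equation}
can be achieved in each of the following ways.

{\rm(i)} With $v\in\Sigma_N^A$ and $N\le Cb^2n\kappa(n)$, provided that \eqref{W} holds when $A<\infty$. The constant $C$ is absolute if $A=\infty$, and depends only on $A$, $\beta$ and $C_*/c_*$ otherwise.

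{\rm(ii)} With $v\in\Sigma_N^\circ$ and $N\le Cb^2n(\log d)^2$, where $C$ is absolute.
\end{proposition}

\begin{proof}
\emph{Case $A=\infty$, $d\ge3$.} At most $n$ eigenfunctions $e_{j,k}$ occur in the representation of $g$. List their eigenvalues, with repetitions, as $x_1\le x_2\le\cdots$, and put $y_i:=x_1+\dots+x_i$, $y_0:=0$. Let $\nu$ be in the support of $g$. Then $\lambda_\nu$ is the sum of a sublist, so $y_{i-1}<\lambda_\nu\le y_i$ for some $i$. The sublist must contain an entry with index at least $i$, whence $\lambda_\nu\ge x_i$. Adding the two lower bounds gives
\[
y_i/2\le\lambda_\nu\le y_i .
\]
Let $Z$ be the set of all $l$ such that $\eta\le\tau_ly_i\le4b$ for some $i$. It has at most $n(1+b\log(4b/\eta))\le Cb^2n$ elements, and it contains every $l$ with $\eta\le\tau_l\lambda_\nu\le2b$. By Lemma \ref{lem:exp} and \eqref{mult}, the function $v:=\sum_{l\in Z}\omega_l\e^{-\tau_l\cB}g$ satisfies \eqref{step}. Each $\e^{-\tau_l\cB}g$ belongs to $\Sigma_n^\infty$, so $N\le Cb^2n^2$.

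\smallskip
In all remaining cases we take $v:=S_bg$, and \eqref{step} is Lemma \ref{lem:Sb}. By linearity it suffices to consider one term $g=g_1\otimes\dots\otimes g_d$, of cost $m=m_1+\dots+m_d\in[d,n]$, and to prove the bounds $Cb^2m\kappa(n)$ and $Cb^2m(\log d)^2$, respectively. For any $\lambda>0$, the number of $l$ with $\psi(\tau_l\lambda)\ne0$ is at most
\[
w:=1+b\log(2bd/\eta)\le Cb^2\log d .
\]
Consequently,
\begin{equation}\label{band}
\text{the functions $\psi(\tau_l\cB_j)g_j$, $l\in\Z$, $1\le j\le d$, have at most $mw$ nonzero coefficients in all.}
\end{equation}

\emph{Case $1<A<\infty$.} The eigenvalues occurring in the $g_j$ lie in $[c_*,C_*n^{A\beta}]$. By \eqref{active}, and since $2\le d\le n$, the number of $l$ with $T_lg\ne0$ is at most
\[
1+b\log\frac{2bdC_*n^{A\beta}}{c_*\eta}\le Cb^2\log n .
\]
Each $T_lg$ belongs to $\Sigma^A_{2m}$, which gives the claim.

\emph{Case $A=1$.} The eigenvalues occurring in the $g_j$ are at most $C_*m^\beta$. Let $l_0$ be the least integer with $\tau_{l_0}\ge\eta/(dC_*m^\beta)$. Then $T_lg=0$ for $l<l_0$. For $l=l_0+i$, $i\ge0$, an index $k$ can occur in $\phi(\tau_l\cB_j)g_j$ or $\chi(\tau_l\cB_j)g_j$ only if $k\le m_j$ and $\tau_lc_*k^\beta\le2b$. The latter implies
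\[
k\le Qm\,\e^{-i/(b\beta)},\qquad Q:=\Big(\frac{2bdC_*}{c_*\eta}\Big)^{1/\beta}\ge1 .
\]
Comparing the sum over $i$ with an integral, we bound the total cost of $S_bg$ by
\[
2\sum_{j=1}^d\sum_{i\ge0}\min\big\{m_j,\,Qm\,\e^{-i/(b\beta)}\big\}\le2\sum_{j=1}^dm_j\Big(1+b\beta+b\beta\log\frac{Qm}{m_j}\Big).
\]
Here $\beta\log Q\le Cb\log d$, and $\sum_jm_j\log(m/m_j)\le m\log d$ by Jensen's inequality. The cost is thus at most $Cb^2m\log d$.

\emph{Case $A=\infty$, $d=2$.} Since $\phi\otimes\phi-\chi\otimes\chi=\psi\otimes\psi+\psi\otimes\chi+\chi\otimes\psi$, the function $S_bg$ splits into three sums. The first has cost at most $mw$ by \eqref{band}. For the second we use a dyadic partition, as for hierarchical matrices \cite{H}.

Number the terms of $g_2$ from $1$ to $m_2$ by increasing index. For a dyadic interval $I=\{k2^i+1,\dots,(k+1)2^i\}\subset\{1,\dots,m_2\}$, let $g_{2,I}$ be the corresponding subsum. Each $\chi(\tau_l\cB_2)g_2$ is an initial partial sum of $g_2$. It therefore equals $\sum_{I\in\mathcal D_l}g_{2,I}$ for a family $\mathcal D_l$ of at most $1+\log_2m$ dyadic intervals. Hence
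\[
\sum_l\omega_l\,\psi(\tau_l\cB_1)g_1\otimes\chi(\tau_l\cB_2)g_2=\sum_I\Big(\sum_{l:\,I\in\mathcal D_l}\omega_l\,\psi(\tau_l\cB_1)g_1\Big)\otimes g_{2,I}.
\]
On the right, the first factors have total cost at most $mw(1+\log_2m)$ by \eqref{band}, and the second factors at most $m(1+\log_2m)$. The third sum is treated symmetrically. Since $w\le Cb^2$ for $d=2$, this completes the proof of (i).

\emph{Proof of} (ii). We begin the program with the individual terms of the $g_j$ and all their initial partial sums, which takes at most $2m$ entries. We then form $g$ by multiplying its factors along a binary tree of depth $\lceil\log_2d\rceil$, which takes $d-1\le m$ entries.

For small $l$, the tuple $(\phi(\tau_l\cB_j)g_j)_{j=1}^d$ equals $(g_j)_{j=1}^d$. Each scalar sequence $l\mapsto\phi(\tau_l\lambda)$ changes its value at most $w+1$ times. So, as $l$ increases through $\Z$, the components of the tuple change at most $m(w+1)$ times in all. A new component is an initial partial sum, possibly empty, plus $\psi(\tau_l\cB_j)g_j$. By \eqref{band}, all new components can be listed with at most $m(w+1)+mw$ entries. After each change we recompute only the at most $\lceil\log_2d\rceil$ products on the path to the root of the tree.

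Thus all the tensors $\bigotimes_j\phi(\tau_l\cB_j)g_j$ appear in one program of length at most $Cmw\log d$. The same holds with $\chi$ in place of $\phi$. By \eqref{active} and \eqref{band}, at most $mw$ of the $T_lg$ are nonzero, so $2mw$ further entries produce $S_bg$. The total length is at most $Cb^2m(\log d)^2$.
\end{proof}

\subsection{The regularity theorems}
A single application of Proposition \ref{prop:step} would require $b\sim\log n$. The factor $b^2$ is removed by treating the expensive, and hence small, parts of $f$ with low relative accuracy.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $t\in\R$, $\alpha>0$ and $1\le A\le\infty$. If $A<\infty$, assume \eqref{W}. Then every $f\in\cA^\alpha(\Sigma^A,\HH^t)$ satisfies
\[
\sigma^A_{Cn\kappa(n)}(u)_{t+2}\le Cn^{-\alpha}\|f\|_{\cA^\alpha},\qquad n\ge d,
\]
with $\kappa$ from \eqref{kappa}. The constant $C$ depends only on $\alpha$ and, if $A<\infty$, on $A$, $\beta$ and $C_*/c_*$. In particular, under \eqref{W}, $\cB^{-1}$ maps $\cA^\alpha(\Sigma^1,\HH^t)$ into $\cA^\alpha(\Sigma^1,\HH^{t+2})$.
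\end{theorem}

\begin{proof}
Let $\|f\|_{\cA^\alpha}=1$ and $n_i:=2^{-i}n$, $i\ge0$. Choose $g_i\in\Sigma^A_{n_i}$ with $\|f-g_i\|_t\le2n_i^{-\alpha}$. Let $I$ be the first index with $n_I<d$, so that $g_I=0$. Then $g_0=\sum_{i<I}h_i$, where
\[
h_i:=g_i-g_{i+1}\in\Sigma^A_{2n_i},\qquad\|h_i\|_t\le2^{\alpha+2}\,2^{i\alpha}n^{-\alpha}.
\]
Apply Proposition \ref{prop:step}(i) to $h_i$ with $b_i:=1+(\alpha+1)i$, call the result $v_i$, and put $v:=\sum_{i<I}v_i$. Then
\[
\|u-v\|_{t+2}\le\|f-g_0\|_t+6\sum_{i<I}\e^{-b_i}\|h_i\|_t\le Cn^{-\alpha}.
\]
Since $\kappa(2n_i)\le\kappa(2n)\le2\kappa(n)$, the total cost of $v$ is at most $Cn\kappa(n)\sum_{i\ge0}2^{-i}b_i^2$. The sum of this series depends only on $\alpha$.
\end{proof}

\begin{theorem}\label{thm:shared}
Let $d\ge2$, $t\in\R$, $\alpha>0$ and $f\in\cA^\alpha(\Sigma^\infty,\HH^t)$. For every $n\ge d$ there is a $v\in\Sigma^\circ_N$ with
\[
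N\le Cn(\log d)^2,\qquad\|u-v\|_{t+2}\le Cn^{-\alpha}\|f\|_{\cA^\alpha},
\]
where $C$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Repeat the preceding proof with part (ii) of Proposition \ref{prop:step} in place of part (i).
\end{proof}

\section{Optimality of the Loss Factor}\label{sec:lower}

\subsection{Cauchy matrices}
The lower bounds use the inequality
\begin{equation}\label{cross}
(z+z')^{t+2}\ge(zz')^{(t+2)/2},\qquad z,z'>0,\quad t\ge-2,
\end{equation}
to bound the $\HH^{t+2}$ norm from below by a weighted Frobenius norm. We then use the following consequence of the Eckart--Young theorem. If all singular values of an $L\times L$ matrix $U$ are at least $\sigma$, then for every $L\times L$ matrix $V$
\begin{equation}\label{EY}
\|U-V\|_F^2\ge\sigma^2(L-\rank V).
\end{equation}
It is essential that the singular value bound in the next lemma does not depend on $L$.

\begin{lemma}\label{lem:cauchy}
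Let $\rho\ge1$, and let $z_1,\dots,z_L>0$ satisfy $\log(z_{i+1}/z_i)\ge1/\rho$. Let $G$ be the matrix with entries $G_{ik}:=\sqrt{z_iz_k}/(z_i+z_k)$. Then $\sum_kG_{ik}^s\le1+4\rho/s$ for all $i$ and all $s>0$, and every singular value of $G$ is at least $\e^{-13\rho}$.
\end{lemma}

\begin{proof}
The first claim follows from $G_{ik}\le\e^{-|i-k|/(2\rho)}$. For $s=1$ it gives $\|G\|\le5\rho$, as $G$ is symmetric. By the classical inversion formula for Cauchy matrices \cite{Sch}, the inverse of $(1/(z_i+z_k))$ has the entries
\[
\frac{4z_iz_k\,q_iq_k}{z_i+z_k},\qquad q_i:=\prod_{k\ne i}\frac{z_i+z_k}{z_i-z_k}.
\]
Thus $(G^{-1})_{ik}=4q_iG_{ik}q_k$. Furthermore,
\[
\log|q_i|\le2\sum_{k\ge1}\log\coth\frac k{2\rho}\le2\int_0^\infty\log\coth\frac y{2\rho}\,dy=\frac{\pi^2\rho}2 .
\]
Hence $\|G^{-1}\|\le20\rho\,\e^{\pi^2\rho}\le\e^{13\rho}$.
\end{proof}

\subsection{Rank-one data with many scales}

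\begin{lemma}\label{lem:block}
Let $d\ge3$ and $-2\le t<0$, and suppose that $\cB_1$ and $\cB_2$ have the same eigenvalues. Let $p_1<\dots<p_L$ be indices for which $x_i:=\lambda_{1,p_i}$ satisfy $x_{i+1}\ge4x_i$. Let $J\subset\N$ have $m$ elements, and assume that $\sum_{j\ge3}\lambda_{j,\nu_j}\le x_1$ whenever $\nu_3,\dots,\nu_d\in J$. Put
\[
g:=\bigotimes_{j=1}^2\Big(\sum_{i=1}^Lx_i^{-t/4}e_{j,p_i}\Big)\otimes\bigotimes_{j=3}^d\Big(\sum_{k\in J}e_{j,k}\Big),
\]
and let $\Pi$ be the projection that keeps the coefficients in the support of $g$. Then
\[
\|\cB^{-1}g-\Pi v\|_{t+2}\ge c\,\|g\|_t\qquad\text{for all }v\in\Sigma_N^\infty,\quad N\le(d-2)mL/2,
\]
where $c>0$ depends only on $t$.
\end{lemma}

\begin{proof}
Fix $\nu'=(\nu_3,\dots,\nu_d)\in J^{d-2}$ and put $z_i:=x_i+\frac12\sum_{j\ge3}\lambda_{j,\nu_j}$. Then
\[
\lambda_{(p_i,p_k,\nu')}=z_i+z_k,\qquad x_i\le z_i\le\tfrac32x_i,\qquad z_{i+1}\ge z_i+3x_i\ge3z_i .
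\]
So Lemma \ref{lem:cauchy} applies with $\rho=1$. As $t<0$, the indices $(p_i,p_k,\nu')$ contribute
\[
\sum_{i,k}(z_i+z_k)^t(x_ix_k)^{-t/2}\le\sum_{i,k}G_{ik}^{|t|}\le(1+4/|t|)L
\]
to $\|g\|_t^2$. Summing over $\nu'$ gives
\begin{equation}\label{gnorm}
\|g\|_t^2\le(1+4/|t|)\,Lm^{d-2}.
\end{equation}

For a function $h$, let $X_{\nu'}(h)$ be the $L\times L$ matrix with entries $(z_iz_k)^{(t+2)/4}\dup{h,e_{(p_i,p_k,\nu')}}$. By \eqref{cross}, $\|\Pi h\|_{t+2}^2\ge\sum_{\nu'}\|X_{\nu'}(h)\|_F^2$. The entries of $X_{\nu'}(\cB^{-1}g)$ are
\[
(x_i/z_i)^{|t|/4}\,G_{ik}\,(x_k/z_k)^{|t|/4},
\]
so its singular values are at least $\sigma:=\frac23\e^{-13}$.

Now let $v=\sum_sv_{s,1}\otimes\dots\otimes v_{s,d}$ have total cost at most $(d-2)mL/2$. For some $j\ge3$, the factors $v_{s,j}$ have together at most $mL/2$ nonzero coefficients. The rank of $X_{\nu'}(v)$ is at most the number of $s$ with $\dup{v_{s,j},e_{j,\nu_j}}\ne0$. Its average over $\nu'\in J^{d-2}$ is therefore at most $L/2$. By \eqref{EY},
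\[
\|\cB^{-1}g-\Pi v\|_{t+2}^2\ge\sigma^2\sum_{\nu'}\big(L-\rank X_{\nu'}(v)\big)\ge\tfrac12\sigma^2Lm^{d-2}.
\]
Together with \eqref{gnorm}, this proves the lemma.
\end{proof}

\subsection{The lower bound}
A single right-hand side can be made extremal for all $n$ at once. Allowing unrestricted approximants for $u$ does not help.

\begin{theorem}\label{thm:lower}
Let $\cB$ be the Laplacian, and let $d\ge3$, $-2\le t<0$, $\alpha>0$ and $1\le A\le\infty$. There is a nonzero $f\in\cA^\alpha(\Sigma^A,\HH^t)$ such that
\[
\sigma^A_{cn\kappa(n)}(u)_{t+2}\ge\sigma^\infty_{cn\kappa(n)}(u)_{t+2}\ge c\,n^{-\alpha}\|f\|_{\cA^\alpha}\qquad\text{for all }n\ge d,
\]
where $c>0$ depends only on $t$, $\alpha$ and $A$. In particular, for $A=\infty$, the solution $u$ does not belong to $\cA^{\alpha'}(\Sigma^\infty,\HH^{t+2})$ for any $\alpha'>\alpha/2$.
\end{theorem}

\begin{proof}
For $k\in\N_0$ put
\[
m:=2^k,\qquad M:=2md,\qquad J:=\{m,\dots,2m-1\},\qquad p_i:=2^im\lceil\sqrt d\,\rceil .
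\]
If $A=\infty$, let $L:=M$. Otherwise let $L$ be the largest integer with $L\le M$ and $p_L\le M^A$; then $L\ge1$, since $p_1\le M$. Because $\lceil\sqrt d\,\rceil\le d^{3/4}$ for $d\ge3$, we have for finite $A$
\[
L\ge\min\big\{M,\ (A-1)\log_2M+\tfrac14\log_2d\big\}.
\]
In every case, $L\ge c_A\kappa(M)$ with $c_A>0$ depending only on $A$.

The hypotheses of Lemma \ref{lem:block} hold, since $(d-2)(2m)^2\le p_1^2$. Let $g^{(k)}$ be the function defined there, normalized in $\HH^t$. Its first two factors cost at most $M$ each, and the others at most $2m$ each. Its cost is therefore at most $6d2^k$. Define
\[
f:=\sum_{k\ge0}(d2^k)^{-\alpha}g^{(k)} .
\]
The sum of the first $k\geq0$ terms has cost at most $6d2^k$ and differs from $f$ by at most $C_\alpha(d2^k)^{-\alpha}$ in $\HH^t$. For $k=0$ this sum is zero. It follows that $\|f\|_{\cA^\alpha}\le12^\alpha C_\alpha$.

Given $n\ge d$, choose $k$ with $d2^k\le n<d2^{k+1}=M$. For this $k$,
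\[
(d-2)mL/2\ge nL/12\ge c_An\kappa(n)/12=:N .
\]
The sets $J$ for different $k$ are disjoint, and hence so are the supports of the $g^{(k)}$. If $\Pi$ is the projection belonging to $g^{(k)}$, then $\Pi u=(d2^k)^{-\alpha}\cB^{-1}g^{(k)}$. For $v\in\Sigma_N^\infty$, Lemma \ref{lem:block} yields
\[
\|u-v\|_{t+2}\ge\|\Pi u-\Pi v\|_{t+2}\ge c\,(d2^k)^{-\alpha}\ge c\,n^{-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:gap}
For $A=\infty$, Theorem \ref{thm:lower} contradicts Theorems 1 and 3 of \cite{DDGS}. The proof given there takes an exponential sum $S_r$ for which $|x^{-1}-S_r(x)|$ is uniformly small on $[\underline\lambda,\infty)$, and uses this as a bound for the error from $\HH^t$ to $\HH^{t+2}$. By \eqref{mult}, that error is governed by $|1-xS_r(x)|$, which tends to $1$ as $x\to\infty$. This objection does not apply to Theorem 4 of \cite{DDGS}, where the data have excess regularity.
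\end{remark}

\begin{remark}
Theorem 2 of \cite{DDGS} is stated without a condition on the eigenvalues, but some condition such as \eqref{W} is needed. Let $d=3$, $-2\le t<0$, $\lambda_{1,k}=\lambda_{2,k}=4^k$ and $\lambda_{3,k}=k^2$. Lemma \ref{lem:block} applies with $J=\{m,\dots,2m-1\}$, $p_i=m+i$ and $L=m$, and $g$ has cost at most $6m$ even for $A=1$. Summing these functions over $m=2^k$ as above, we find that the rate is halved for every $A$.
\end{remark}

\section{The Basis-Free Model}\label{sec:free}

\subsection{The approximation classes}
The second model of \cite[\S5.1]{DDGS} counts only rank-one terms, but requires them to be bounded in a stronger norm. For $g$ of rank at most $r$, let $\trip g_{r,s}$ be the infimum of
\[
\max\big\{\|g\|_s,\|g^{(1)}\|_s,\dots,\|g^{(r)}\|_s\big\}
\]
over all representations $g=g^{(1)}+\dots+g^{(r)}$ by tensors of rank at most one. Let $t\in\R$ and $0<\zeta\le2$, and let $\gamma:\N_0\to[1,\infty)$ be nondecreasing and unbounded with $\gamma(0)=1$. The class $\bar\cA^\gamma(\HH^t,\HH^{t+\zeta})$ is defined by the finiteness of
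\[
\|f\|_{\bar\cA^\gamma}:=\sup_{r\in\N_0}\ \inf_{\rank g\le r}\big(\gamma(r)\|f-g\|_t+\trip g_{r,t+\zeta}\big).
\]
We encode $\gamma$ by the numbers
\[
r_k:=\min\{r\in\N_0:\gamma(r)\ge2^k\},\qquad R_K:=K\sum_{k=1}^Kr_k .
\]
Thus $r_0=0$ and $1\le r_1\le r_2\le\cdots$. Theorem 4 of \cite{DDGS} gives the accuracy $O(1/\gamma(r))$ for $u$ with rank of order $r(1+\log\gamma(r))^2$. For $K=\lfloor\log_2\gamma(r)\rfloor$ we have $R_K\le K^2r_K\le K^2r$, so the next theorem contains that bound, up to constants.

\subsection{An improved regularity theorem}

\begin{theorem}\label{thm:free}
Let $d\ge2$, $t\in\R$, $0<\zeta\le2$ and $f\in\bar\cA^\gamma(\HH^t,\HH^{t+\zeta})$. For every $K\in\N$ there are an integer $N\le CR_K$ and a function $v$ of rank at most $N$ such that
\[
\|u-v\|_{t+2}\le28\cdot2^{-K}\|f\|_{\bar\cA^\gamma},\qquad\trip v_{N,t+2+\zeta}\le10\,\|f\|_{\bar\cA^\gamma}.
\]
The constant $C\geq 1$ depends only on $\zeta$ and on a positive lower bound for $\underline\lambda$. Consequently $u$ belongs to $\bar\cA^{\hat\gamma}(\HH^{t+2},\HH^{t+2+\zeta})$, with norm at most $38\|f\|_{\bar\cA^\gamma}$, where $\hat\gamma(r):=2^K$ for $CR_K\le r<CR_{K+1}$, $K\in\N_0$.
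\end{theorem}

\begin{proof}
Let $\|f\|_{\bar\cA^\gamma}=1$. For $0\le k\le K$ choose a sum $g_k$ of at most $r_k$ rank-one tensors with $\|f-g_k\|_t\le2\cdot2^{-k}$, such that $g_k$ and each of its terms have $\HH^{t+\zeta}$ norm at most $2$. Note that $g_0=0$.

We pass to a subsequence along which the ranks decrease geometrically. Put $k_0:=K$. As long as $k_i\ge1$, let $k_{i+1}$ be the largest $k\geq 0$ with $r_k\le r_{k_i}/2$. This gives $K=k_0>k_1>\dots>k_I=0$ and $g_K=\sum_{i<I}h_i$, where $h_i:=g_{k_i}-g_{k_{i+1}}$ has at most $2r_{k_i}$ terms and
\[
\|h_i\|_t\le4\cdot2^{-k_{i+1}},\qquad\|h_i\|_{t+\zeta}\le4 .
\]

Let $\Lambda:=4^{K/\zeta}$. For each $i<I$ we use \eqref{nodes} with $b=b_i:=2(K-k_{i+1})\in[2,2K]$, and define
\[
F_i(x):=\e^{-x/\Lambda}\sum_{l\in Z_i}\omega_l\e^{-\tau_lx},\qquad Z_i:=\Big\{l\in\Z:\frac{\eta}{b\Lambda}\le\tau_l\le\frac{2b}{\underline\lambda}\Big\}.
\]
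Then $\#Z_i\le Cb_iK$. The function $E_i(x):=xF_i(x)-\e^{-x/\Lambda}$ satisfies
\begin{equation}\label{Ei}
|E_i(x)|\le6\e^{-b_i}\le6\cdot4^{-(K-k_{i+1})}\qquad\text{for all }x\ge\underline\lambda .
\end{equation}
Indeed, if $x\le b\Lambda$, then $Z_i$ contains all $l$ with $\eta\le\tau_lx\le2b$, and Lemma \ref{lem:exp} applies. If $x>b\Lambda$, then $\e^{-x/\Lambda}\le\eta$, while $0\le x\sum_{l\in Z_i}\omega_l\e^{-\tau_lx}\le2$.

Set $v:=\sum_{i<I}F_i(\cB)h_i$. The cutoff $\e^{-x/\Lambda}$ is the same for all $i$, so
\[
\cB v=\e^{-\cB/\Lambda}g_K+\sum_{i<I}E_i(\cB)h_i .
\]
We have $1-\e^{-x/\Lambda}\le(x/\Lambda)^{\zeta/2}=2^{-K}x^{\zeta/2}$, and the numbers $K-k_{i+1}$ are distinct positive integers. Hence \eqref{Ei} gives
\begin{align*}
\|u-v\|_{t+2}=\|f-\cB v\|_t&\le\|f-g_K\|_t+2^{-K}\|g_K\|_{t+\zeta}+24\cdot2^{-K}\sum_{i<I}2^{-(K-k_{i+1})}\le28\cdot2^{-K},\\
\|v\|_{t+2+\zeta}=\|\cB v\|_{t+\zeta}&\le2+24\sum_{i<I}4^{-(K-k_{i+1})}\le10 .
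\end{align*}
Each term of $v$ has the form $\pm\omega_l\e^{-(\tau_l+1/\Lambda)\cB}g$, with $g$ a term of some $g_k$. It has rank one, and its $\HH^{t+2+\zeta}$ norm is at most $2$, because $\omega_lx\e^{-\tau_lx}\le1$.

The number of these terms is at most $CK\sum_{i<I}r_{k_i}(K-k_{i+1})$. Finally,
\[
\sum_{i<I}r_{k_i}(K-k_{i+1})=\sum_{j<I}(k_j-k_{j+1})\sum_{j\le i<I}r_{k_i}\le2\sum_{j<I}(k_j-k_{j+1})\,r_{k_j}\le4\sum_{k=1}^Kr_k,
\]
since $r_k>r_{k_j}/2$ for $k_{j+1}<k\le k_j$. This proves the first assertion. The second follows from it, taking $v=0$ when $K=0$.
\end{proof}

\begin{remark}
Suppose that $\lambda_{j,k}\ge c_*k^{2/p}$, and put $\ve=2^{-K}$ and $m=\lceil\ve^{-p/\zeta}\rceil$. Truncating every factor of $v$ after the $m$th eigenfunction is the same as restricting $v$ to the indices in $\{1,\dots,m\}^d$. This changes $v$ by at most $c_*^{-\zeta/2}\ve\|v\|_{t+2+\zeta}$ in $\HH^{t+2}$. So $O(d\,\ve^{-p/\zeta}R_K)$ coefficients give the accuracy $O(\ve)\|f\|_{\bar\cA^\gamma}$. In the corresponding count of \cite[Theorem 5]{DDGS}, the rank bound enters with the power $1+p/\zeta$.
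\end{remark}

\subsection{Optimality of the rank bound}
The growth condition below is condition $(\gamma2)$ of \cite{DDGS} with a lower bound on its exponent. For a given algebraic rate it holds once $d$ is large enough. For superalgebraic rates it holds for all $d\ge2$.

\begin{theorem}\label{thm:freelower}
Let $\cB$ be the Laplacian, and let $d\ge2$, $-2\le t<0$ and $0<\zeta\le2$. Assume that $\gamma(r)\ge c_0r^\mu$ for all $r$, where $c_0>0$ and $\mu>\zeta/\lfloor d/2\rfloor$. Then there is a $c>0$, independent of $K$, with the following property. For every sufficiently large $K$ there is a nonzero $f\in\bar\cA^\gamma(\HH^t,\HH^{t+\zeta})$ such that
\[
\|u-v\|_{t+2}\ge c\,2^{-K}\|f\|_{\bar\cA^\gamma}\qquad\text{whenever }\rank v\le cR_K .
\]
\end{theorem}

\begin{proof}
Constants in this proof do not depend on $K$. Let $q:=\lfloor d/2\rfloor$, and fix $\delta>0$ and $\theta<1$ with $\zeta(\delta+1/(\mu q))<\theta$. Put
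\[
k_*:=\lceil\theta K\rceil,\qquad L:=\lceil\delta K\rceil,\qquad P:=\lceil r_K^{1/q}\rceil\le C2^{K/(\mu q)},\qquad\rho_k:=\Big\lceil\frac{K-k+1}{27}\Big\rceil .
\]

\emph{Construction of $f$.} Since $P^q\ge r_K$, there are disjoint sets $\Omega_{k_*},\dots,\Omega_K\subset\{1,\dots,P\}^q$ with
\[
\#\Omega_{k_*}+\dots+\#\Omega_k=r_k,\qquad k_*\le k\le K .
\]
For $\xi\in\Omega_k$ and $1\le i\le L\rho_k$ define
\[
\nu(\xi,i):=\xi+\big(P\lfloor K^22^{i/\rho_k}\rfloor,0,\dots,0\big)\in\N^q,\qquad z_{\xi,i}:=|\nu(\xi,i)|^2+\tfrac12(d-2q),
\]
where $|\cdot|$ is the Euclidean norm. Uniformly in $\xi$ and $i$,
\begin{equation}\label{zsize}
z_{\xi,i}=P^2K^44^{i/\rho_k}\big(1+O(K^{-2})\big).
\end{equation}
As $\rho_k\le K$ and $\log4>1$, it follows for large $K$ that $\log(z_{\xi,i+1}/z_{\xi,i})\ge1/\rho_k$. Let $G_\xi$ be the matrix of Lemma \ref{lem:cauchy} for these $L\rho_k$ points. All the $\nu(\xi,i)$ are distinct, since reduction modulo $P$ determines $\xi$.

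Define functions of $q$ and of $d$ variables, respectively, by
\[
a_\xi:=\sum_{i=1}^{L\rho_k}z_{\xi,i}^{-t/4}e_{\nu(\xi,i)},\qquad f_\xi:=a_\xi\otimes a_\xi\otimes e_1 .
\]
Here and below, the last factor $e_1$ is omitted when $d$ is even. Only the first component of $\nu(\xi,i)$ depends on $i$, so $f_\xi$ has rank one. The $f_\xi$ have disjoint supports. The eigenvalue of $e_{\nu(\xi,i)}\otimes e_{\nu(\xi',i')}\otimes e_1$ is $z_{\xi,i}+z_{\xi',i'}$. Therefore Lemma \ref{lem:cauchy} gives
\begin{equation}\label{fxi}
\|f_\xi\|_t^2=\sum_{i,i'}(G_\xi)_{ii'}^{|t|}\le CL\rho_k^2,\qquad\xi\in\Omega_k .
\end{equation}
Omitting any empty $\Omega_k$, we set
\[
f:=\sum_{k=k_*}^K\frac{2^{-k}}{\sqrt{\#\Omega_k}}\sum_{\xi\in\Omega_k}\frac{f_\xi}{\|f_\xi\|_t}.
\]

\emph{The norm of $f$.} By \eqref{zsize} and the choice of $\theta$, every $\nu$ in the support of $f$ satisfies
\[
\lambda_\nu^{\zeta/2}\le C(PK^22^L)^\zeta\le C2^{\theta K}.
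\]
Also $\|f\|_t\le2^{1-k_*}\le2^{1-\theta K}$. Hence every subsum of $f$, including each single term, has $\HH^{t+\zeta}$ norm at most $C$.

If $r\ge r_K$, then $f$ itself has at most $r$ terms. Otherwise let $k\ge k_*$ be the least index with $r<r_k$. The part $g$ of $f$ formed by the blocks before the $k$th has at most $r$ terms. Moreover $\|f-g\|_t\le2^{1-k}$ and $\gamma(r)<2^k$. We conclude that $\|f\|_{\bar\cA^\gamma}\le C$.

\emph{The error.} For $h\in\HH^{t+2}$, let $X(h)$ be the matrix with rows $(\xi,i)$, columns $(\xi',i')$ and entries
\[
(z_{\xi,i}z_{\xi',i'})^{(t+2)/4}\,\dup{h,e_{\nu(\xi,i)}\otimes e_{\nu(\xi',i')}\otimes e_1}.
\]
Then $\rank X(h)\le\rank h$, and $\|X(h)\|_F\le\|h\|_{t+2}$ by \eqref{cross}. The order of this matrix is
\[
N:=L\sum_{k=k_*}^K\rho_k\,\#\Omega_k\ge\frac L{27}\sum_{k=k_*}^K(K-k+1)\,\#\Omega_k=\frac L{27}\sum_{k=k_*}^Kr_k\ge\frac{\delta(1-\theta)}{27}R_K,
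\]
where the last step uses the monotonicity of $(r_k)$.

The matrix $X(u)$ is block diagonal, with blocks $2^{-k}(\#\Omega_k)^{-1/2}\|f_\xi\|_t^{-1}G_\xi$ for $\xi\in\Omega_k$. By Lemma \ref{lem:cauchy} and \eqref{fxi}, the squared singular values of such a block are at least
\[
\frac{4^{-k}\e^{-26\rho_k}}{CL\rho_k^2\,\#\Omega_k}\ge\frac{4^{-k}\e^{-27\rho_k}}{CN}\ge\frac{\e^{-27}\,4^{-K}}{CN},
\]
because $27\rho_k\le K-k+27$. If $\rank v\le N/2$, then \eqref{EY} yields
\[
\|u-v\|_{t+2}\ge\|X(u)-X(v)\|_F\ge c\,2^{-K}.\qedhere
\]
\end{proof}

\begin{example}
For $\gamma(r)=(1+r)^\alpha$ we have $R_K\sim K2^{K/\alpha}$. Rank $N$ thus gives the error $O((N/\log N)^{-\alpha})$, compared with $O((N/(\log N)^2)^{-\alpha})$ in \cite{DDGS}. For the Laplacian with $-2\le t<0$ and $\alpha>\zeta/\lfloor d/2\rfloor$, this is the exact order of the worst-case error.

For $\gamma(r)=\e^{\alpha r}$ we have $R_K\sim K^3$, which gives the error $O(\exp(-cN^{1/3}))$ of \cite[Example 1]{DDGS}. By Theorem \ref{thm:freelower}, the exponent $1/3$ in this worst-case bound cannot be increased for any $d\ge2$ and $-2\le t<0$.
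\end{example}

\section{Concluding Remarks}\label{sec:end}

The upper bounds hold for every $t\in\R$, but the lower bounds are proved only for $-2\le t<0$. The condition $t<0$ allows a rank-one right-hand side to concentrate where two frequencies are comparable, and $t\ge-2$ is used in \eqref{cross}. We do not know the optimal loss outside this range. Nor do we know whether the logarithm in Theorem \ref{thm:upper} is needed when $d=2$ and $A>1$.

As in the regularity theorems of \cite{DDGS}, the approximants of $u$ are built from given approximants of $f$. The work needed to find the latter, and to evaluate functions of the operators $\cB_j$, has not been considered here.

\end{document}
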